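# Sparsity Control in Planar RC Networks: A Power-Law Bound for Minimum External Degree and AMD Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination-based reduction of resistor-capacitor (RC) networks uses sparsity control: nodes are eliminated in approximate minimum degree (**AMD**) order until the matrix has more than $\eta$ nonzeros per row on average. How many nodes are left at that point? In this paper, we bound this number for every planar network with $n$ nodes and $p$ ports. The analysis covers the exact minimum external degree rule and **AMD** with aggressive absorption, under arbitrary tie-breaking, with nodes eliminated in pivot order. If the ports are withheld from the pivot search, the retained fraction is $O((1/\eta+p/n)^c)$ for an absolute constant $c>0$. If the ports are skipped only after ordering, almost all nodes can be retained even though $p/n\to0$. The same analysis shows that both orderings give Cholesky factors with $O(n^{2/(1+c)})$ nonzeros on all planar graphs. To our knowledge, this is the first subquadratic bound for a minimum degree ordering on this class. The constant $c$ obtained is extremely small, so the results are asymptotic.

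## I. Introduction

Parasitic RC networks are usually reduced before post-layout simulation. Projection methods such as **PRIMA** [2] and **TurboMOR** [3] match many moments, but their reduced matrices become expensive when there are many ports.

Elimination methods such as **SIP** [4] work on the netlist itself. **SMP-RCR** [1] extends them to several frequency points and limits fill by sparsity control, which **FlexRC** [5] also adopts. The $p_1$ nodes that survive sparsity control form the first diagonal block of the reduced system, and this block can dominate the reduced order. In one test case of [1], 12,600 of 23,132 nodes survive although there are only 360 ports. However, neither paper bounds $p_1$.

For planar graphs, nested dissection [9] gives $O(n\log n)$ fill. Sparsity control instead uses **AMD** [6], which approximates the minimum external degree rule of Liu [7]. The theory of such greedy rules mostly concerns running time [11]–[14], and the known results on their quality are negative. Berman and Schnitger [10] showed that minimum degree with bad tie-breaking produces fill of order $n^{\log_3 4}$ on a torus grid. Cummings, Fahrbach and Fatehpuria [11] constructed graphs of size $O(n\log n)$ on which every minimum degree ordering creates a clique of $n$ nodes. We know of no earlier upper bound below the trivial $O(n^2)$ on planar graphs for any of these rules. In particular, nothing ruled out that sparsity control keeps a fixed fraction of a planar network however large $\eta$ is.

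The contributions are as follows. For planar networks, under exact minimum external degree or **AMD** with aggressive absorption, we 1) prove that the number of remaining nodes decays as a power of the pivot degree, up to a term for the ports; 2) deduce subquadratic fill and subcubic work for Cholesky factorization; 3) bound $p_1$, and show that the ports should be identified before the ordering is computed.

Section II describes the elimination model. Section III gives the decay theorem and the fill bound. Section IV applies them to sparsity control. Section V presents two examples, and Section VI concludes. The two main lemmas are proved in the Appendices.

## II. Preliminaries

This section fixes the notation and isolates the two properties of the pivot rule that the proofs use. All constants in $O(\cdot)$ are absolute.

### A. Sparsity Control

Let $\Gamma$ be the graph on the $n$ non-ground nodes in which two nodes are adjacent if a resistor or capacitor joins them. The network is *planar* if $\Gamma$ is planar. Grounded branches and node degrees are unrestricted. There are $p\ge0$ ports, and the other nodes are *internal*.

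Eliminating a node removes it and makes its neighbors pairwise adjacent. When $k$ nodes remain, $\mathrm{nnz}$ denotes the structural number of nonzeros, which is $k$ plus twice the number of edges. Sparsity control [1] eliminates internal nodes in a given order and stops as soon as
$$\mathrm{nnz}>\eta k,$$
or when only ports remain. The final value of $k$ is $p_1$.

### B. Elements and External Degree

We use the standard element model [8]. An *element* is a nonempty set of remaining nodes, and two nodes are adjacent exactly when they share an element. Initially the elements are the edges of $\Gamma$.

A *step* chooses a nonempty set $K$ of internal nodes with a common closed neighborhood $\mathrm{Adj}[K]$. Its *external degree* is
$$d=|\mathrm{Adj}[K]\setminus K|.$$
The step eliminates $K$. It may then eliminate further internal nodes whose closed neighborhoods lay in $\mathrm{Adj}[K]$ (mass elimination). Let $S$ be the whole eliminated set. The elements meeting $S$, called the *parents*, are replaced by
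$$L=\mathrm{Adj}[K]\setminus S,$$
which is dropped if empty. Every other element contained in $L$ is deleted (aggressive absorption). Thus the elements are always distinct sets, and the number of elements containing a given node never increases.

For distinct elements $A$ and $B$, the *cell* $Z(A,B)$ is the set of internal nodes that lie in both and in no other element. An elimination of all internal nodes is *admissible* if, just before each step,
$$d\le\sum_{M\ni u}|M|\quad\text{for every remaining internal node }u,\tag{1}$$
$$d\le|A\cup B|-|Z(A,B)|\quad\text{for every nonempty cell}.\tag{2}$$

In the next lemma, ports count in all degrees but are never chosen, merged or mass-eliminated.

**Lemma 1.** *The exact minimum external degree rule and **AMD** with aggressive absorption are admissible, under any tie-breaking.*

**Proof.** The exact rule minimizes $d$ over all choices of $K$. These include $K=\{u\}$ and $K=Z(A,B)$.

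**AMD** keeps the same elements, with the original edges stored separately. It chooses a supervariable of least approximate degree $\bar d$. We use the following properties from [6]. The value $\bar d$ is at least the external degree and is initially the degree. When $L$ is formed, its internal nodes with identical adjacency lists are merged. The supervariable $J$ of a node $u\in L$ then receives a value
$$\bar d\le|L\setminus J|+\sum_{M\ni u,\ M\ne L}|M\setminus L|.$$
Neither this value nor the elements containing $u$ change until $u$ lies in another new element. This gives (1).

For (2), suppose first that $A$ and $B$ are original edges. The cell is then one node, with $\bar d=2$. Otherwise let $A$ be the younger element. If $B$ is an original edge, then $B\not\subseteq A$ and the cell is one node. If not, the nodes of the cell were merged when $A$ was formed. In both cases $J\supseteq Z(A,B)$, so $\bar d\le|A|-|Z(A,B)|+|B\setminus A|$. ∎

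For real $D\ge2$, *stage $D$* is the state just before the first step with $d>D$, or the final state if there is no such step. Let $N(D)$ be the number of nodes remaining at stage $D$. At this stage, an admissible elimination satisfies
$$|M|\le D,\qquad\sum_{M\ni u}|M|>D,\tag{3}$$
$$|A\cup B|-|Z(A,B)|>D\tag{4}$$
for all elements $M$, internal nodes $u$ and nonempty cells.

### C. Counting in Planar Networks

The *incidence graph* joins each remaining node to the elements containing it. It starts as a subdivision of $\Gamma$. A step contracts the connected set consisting of $S$ and the parents, and then deletes some vertices. The incidence graph therefore stays planar. We use three consequences.

- **(P1)** A simple planar bipartite graph has at most twice as many edges as vertices. Hence, if one side has $y$ vertices, the vertices of degree at least 3 on the other side number at most $2y$ and have total degree at most $6y$.
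- **(P2)** Three elements share at most two nodes, because $K_{3,3}$ is not planar.
- **(P3)** For a node set $W$, the distinct nonempty sets $M\cap W$ number at most $6|W|$ and have total size at most $13|W|$. Indeed, there are at most $|W|$ singletons and $3|W|$ pairs, and (P1) applies to the rest.

If all elements have size at most $D$, then (P3) shows that $k$ nodes span at most $k+13Dk$ nonzeros, and that a clique has at most $13D$ nodes. Since $K$ is a clique, every step before stage $D$ satisfies
$$|\mathrm{Adj}[K]|\le14D.\tag{5}$$

## III. Node Decay Framework

In this section, the network is planar and the elimination is admissible. We first describe the state at one threshold when few nodes are being eliminated. We then show that this state cannot persist over a long range of thresholds.

### A. One Threshold

**Lemma 2.** *Let $j\ge4$ be an integer and $\Delta\ge2j^2$. Suppose that*
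$$N\ge N(\Delta/4),\qquad\nu\ge N(\Delta/4)-N(2\Delta),\qquad p\le N/\Delta.$$
*Then, with $E=O(N/j+j^2\nu)$, there is a stage $D\in[\Delta,2\Delta]$ at which:*

*(a) there are at most $E$ elements;*

*(b) there is a family $\mathcal P$ of $O(N/\Delta)$ elements such that all but $E$ nodes lie in cells $Z(A,B)$ with $A,B\in\mathcal P$.*

The proof is in Appendix A. The lemma says that a stalled elimination resembles a planar map. The regions of the map are the elements of $\mathcal P$, and almost every node lies on a border between two regions.

### B. Two Thresholds

**Lemma 3.** *There are absolute constants $R\ge2$, $\gamma\in(0,1)$ and $\Delta_0\ge8$ such that, if $\Delta\ge\Delta_0$ and $N(\Delta/4)\ge R\Delta p$, then*
$$N(2R\Delta)\le(1-\gamma)N(\Delta/4).$$

The proof is in Appendix B, and its idea is as follows. Among $F$ regions, planarity allows at most $3F$ adjacent pairs. About $F$ of these are needed for later mergers, which leaves about $2F$ borders that can survive. On the other hand, (4) forces a surviving border to be short, so a stalled elimination needs many borders. Integrated over the threshold, the two requirements conflict.

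### C. Decay and Fill Analysis

**Theorem 1.** *There is an absolute constant $c\in(0,1/3]$ such that every admissible elimination of a planar network with $n$ nodes and $p$ ports satisfies*
$$N(D)=O\!\left(n\Big(\frac1D+\frac pn\Big)^{c}\right)\qquad\text{for all }D\ge2.$$

**Proof.** Put $x_i=(8R)^i\Delta_0/4$. By Lemma 3, either $N(x_{i+1})\le(1-\gamma)N(x_i)$ or $N(x_i)<4Rx_ip$. Since $N$ is nonincreasing, induction gives
$$N(x_i)\le\max\{(1-\gamma)^in,\ 4Rx_ip\}.$$
Choose $c\in(0,1/3]$ with $(8R)^{-2c}\ge1-\gamma$. Then $N(x)=O(nx^{-2c}+px)$ for all $x\ge2$.

Take $x=\min\{D,\sqrt{n/p}\}$, with $x=D$ if $p=0$. If $x<2$, the claim is trivial. Otherwise $px\le n/x$, so $N(D)\le N(x)=O(nx^{-2c})$. Finally, $x^{-2}\le1/D+p/n$. ∎

**Theorem 2.** *Let a symmetric positive definite matrix of order $n$ have a planar graph. Order it by exact minimum external degree or by **AMD** with aggressive absorption. Then every column of its Cholesky factor has $O(n^{1/(1+c)})$ nonzeros, the factor has $O(n^{2/(1+c)})$ nonzeros, and the factorization takes $O(n^{3/(1+c)})$ operations.*

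**Proof.** Apply Theorem 1 with $p=0$. If some step has $d>D$, then $D<N(D)=O(nD^{-c})$. Hence all external degrees are at most some $D_*=O(n^{1/(1+c)})$, and (5) bounds the columns.

Between stages $D$ and $2D$, the number of eliminated nodes is $O(nD^{-c})$. By (5), each has a column of at most $28D$ nonzeros. Columns before stage 2 have at most 28 nonzeros. Summing over powers of two gives $O(nD_*^{1-c})$ nonzeros. Summing the squared column counts gives $O(nD_*^{2-c})$ operations. ∎

Two common implementation features preserve Theorem 2. Postordering the elimination tree does not change the column counts. Setting aside the nodes of degree above $10\sqrt n$ and ordering them last adds only $O(\sqrt n)$ entries to each column, because a planar graph has $O(\sqrt n)$ such nodes.

## IV. Algorithm Implementation

This section converts Theorem 1 into bounds on $p_1$. In [1], all nodes are ordered first and the ports are then set aside. We call this *port-blind* control. Algorithm 1 is the *port-aware* alternative. In both cases we assume that nodes are eliminated in the order in which the pivots were chosen, without postordering.

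> **Algorithm 1: Port-Aware Sparsity Control**
>
> **Input:** conductance and capacitance matrices, the ports, a frequency point, $\eta$.
>
> 1. Order the internal nodes by either rule of Lemma 1, keeping the ports in the graph.
> 2. While an internal node remains and $\mathrm{nnz}\le\eta k$, eliminate the next internal node by the **SIP** congruence of [1].
>
> **Output:** reduced matrices of order $p_1$.

**Theorem 3.** *Consider a planar network, either rule of Lemma 1, and $\eta\ge1$. Port-aware control retains*
$$p_1=O\!\left(n\Big(\frac1\eta+\frac pn\Big)^c\right)$$
*nodes. Port-blind control retains*
$$p_1\le p+\frac{2p^2}{\eta}+O(n\eta^{-c})$$
*nodes.*

**Proof.** Both claims are trivial for bounded $\eta$, so let $\eta\ge844$. Up to stage $D$, split each step into single-node eliminations. By (5), all resulting elements have size at most $14D$. Thus
$$\mathrm{nnz}\le k+13\cdot14Dk\le183Dk\tag{6}$$
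throughout. Port-aware control therefore does not stop before stage $\eta/183$, and Theorem 1 gives the first claim.

In the port-blind case, the order comes from an admissible elimination with no ports. Put $D=\eta/422$, and let $W$ be a prefix of the order that does not go beyond stage $D$. Sparsity control has eliminated only the internal nodes of $W$. We count the nonzeros in three groups.

- Those among nodes outside $W$ would also be present if all of $W$ were eliminated. By (6), they number at most $183Dk$.
- A port in $W$ can be adjacent to a node outside $W$ only if that node is a neighbor of the port's component in $\Gamma[W]$. These neighbors were adjacent to the last node of the component at its elimination, so there are at most $14D$ of them. This group has at most $28Dp$ entries.
- Those among ports in $W$ number at most $p^2$.

Since $p\le k$, we have $\mathrm{nnz}\le211Dk+p^2=\eta k/2+p^2$. If the density test stops the process at such a prefix, then $k<2p^2/\eta$. Otherwise $p_1\le p+N(D)$, and Theorem 1 applies with no ports. ∎

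## V. Examples

The two examples in this section are analytic. The first separates the two treatments of ports. The second shows that planarity together with a nearly smallest degree does not suffice.

### A. Port-Blind Control Can Stall

Fix $\eta$, let $n$ be large and even, and put $p=\lfloor\sqrt{\eta n}\rfloor+1$. Take a path of $p$ internal nodes and attach one port to each as a leaf. This is the comb of [11]. Join one end of the path to a prism graph with $n-2p$ internal nodes. The network is planar and has maximum degree 4.

Suppose the ordering ignores the ports. As long as part of the comb remains, it contains a node whose degree and approximate degree are 1. Every prism node has external degree at least 3. Hence both rules order the entire comb first.

Once the path has been eliminated, the ports form a clique and $\mathrm{nnz}\ge p^2>\eta n$. Port-blind control stops no later than this, so
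$$p_1\ge n-p=(1-o(1))n.$$
Thus the term $p^2/\eta$ cannot be dropped from Theorem 3. On the same networks, port-aware control retains a fraction $O(\eta^{-c})$ as $n\to\infty$.

### B. A Nearly Smallest Degree Is Not Enough

Let $\ell$ be a power of two. Take a path $x_0,\dots,x_\ell$ and, for $1\le i\le\ell$, a node $y_i$ adjacent to $x_{i-1}$ and $x_i$. In rounds $h=1,2,4,\dots,\ell/2$, eliminate the nodes $x_i$ for which $i$ is an odd multiple of $h$.

During round $h$, the graph is a chain of cliques with $h+2$ or $2h+2$ nodes each. Every degree is at least $h+1$, and each pivot has degree $2h+2$. Every pivot is therefore within a factor of two of the minimum degree. Nevertheless, the process ends with a clique on $\ell+2$ of the $2\ell+1$ nodes.

## VI. Conclusion

On planar networks, exact minimum external degree and **AMD** with aggressive absorption cannot stall. Each fixed large increase of the degree threshold removes a fixed fraction of the nodes, until the ports become significant. This bounds the block kept by sparsity control and gives subquadratic fill.

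The constants are far too weak to say anything at the value $\eta=20$ used in [1], and the best exponent remains open. The proof does not cover the classical rule based on true degree, multiple elimination, or **AMD** without aggressive absorption, since we have not established (2) for them.

## Appendix A: Proof of the Structure at One Threshold

We first record a standard consequence of Euler's formula. A similar count underlies the region decompositions of [15].

Consider $t$ points on the sphere and a family of arcs. Each arc joins two distinct points, and its interior avoids the points and the other arcs. A *gap* is an open disc that is bounded by two arcs with the same ends and contains no point and no arc.

**Lemma 4.** *All but at most $6t$ arcs have a gap on both sides.*

**Proof.** We may assume there are at least two arcs. Add bridges to make the drawing connected. Euler's formula gives $\sum_f(|f|-2)=2t-4$, where $|f|\ge2$ is the length of face $f$. Faces of length 2 are gaps. The other faces have total length at most $3(2t-4)$. ∎

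We now prove Lemma 2.

### 1) Choice of the stage

Call an element *heavy* if it has more than $\Delta/4$ nodes, and *late* if it was created after stage $\Delta/4$. At most $\nu$ late elements are created by stage $2\Delta$. Heavy elements are late. So is any element contained in a heavy element, because an older one would have been absorbed.

At a given stage, a *hub* is a port or a node that lies in no heavy element. The *home* of any other node is the oldest heavy element containing it. A *pendant of $A$* is a non-heavy element all of whose nodes have home $A$. Let $\pi_D(A)$ be the number of pendants of $A$ at stage $D$.

A step that removes $A$ also removes every element contained in $A$. A pendant of $A$ therefore cannot outlive $A$, and its nodes keep their home as long as it exists. Each late element is thus a pendant of at most one element over all stages, and
$$\sum_A\ \max_{\Delta\le D\le2\Delta}\pi_D(A)\le\nu.$$

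Call a heavy element $A$ present at stage $D$ *fresh* if
$$D-|A|\le j^2+2\pi_D(A),$$
and let $X$ be the union of the fresh elements. Since $|A|\le D\le2\Delta$, the values of $D$ at which $A$ is fresh have total length at most $j^2+2\max_D\pi_D(A)$. The average of $|X|$ over $D\in[\Delta,2\Delta]$ is therefore at most $2(j^2+2)\nu$. Fix a stage $D$ with
$$|X|\le3j^2\nu,$$
and write $\pi=\pi_D$. By (P3), the elements at this stage have total size at most $13N$.

### 2) Proof of (a)

Call an element *large* if it has more than $j$ nodes. There are at most $13N/j$ large elements. Call a node *ordinary* if it is internal, lies in at most $j$ elements, and lies in exactly two large elements.

There are $O(N/j)$ ports and $O(N/j)$ nodes in more than $j$ elements. By (P1), there are $O(N/j)$ nodes in three or more large elements. Any other non-ordinary node is internal and lies in at most $j$ elements, at most one of which is large. By (3), its largest element has more than $D-j^2\ge\Delta/2$ nodes. That element is fresh, so the node lies in $X$.

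Embed the incidence graph in the sphere. Apply Lemma 4 with the large elements and the non-ordinary nodes as points, so that $t=O(N/j+j^2\nu)$. The arcs are the paths $A$–$u$–$B$, where $u$ is ordinary and $A,B$ are its large elements. Let $W$ consist of the non-ordinary nodes and the nodes whose arcs lack a gap on some side. Then $|W|\le7t$.

Suppose a non-large element $M$ contains a node $u\notin W$. Then $M$ is drawn inside a gap next to the arc $A$–$u$–$B$. The closure of this gap contains only two nodes, both in $A\cap B$. Hence $M\subseteq A\cap B$. By (3), $|A|+|B|>D-j^2\ge\Delta/2$, so $A$ or $B$ is heavy and $M$ is late.

Every element is therefore large, late, or a subset of $W$. By (P3), there are at most $t+\nu+6|W|$ elements. This proves (a).

Call a node a *junction* if it lies in no cell. By (3), a junction is a port or lies in at least three elements. Let $q(M)$ be the number of junctions in $M$. By (a) and (P1),
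$$\sum_Mq(M)=O(N/j+j^2\nu).\tag{7}$$
The number of junctions satisfies the same bound.

### 3) Construction of $\mathcal P$

There are at most $52N/\Delta$ heavy elements. To count the hubs, orient the incidence graph so that every out-degree is at most 3. This is possible because every planar bipartite graph has a vertex of degree at most 3.

An internal hub points to elements of total size at most $3\Delta/4$. By (3), the elements pointing to it have total size above $\Delta/4$. Each element points to at most three nodes, so there are at most $156N/\Delta$ internal hubs. Call the heavy elements and the hubs *terminals*. Including the ports, there are $O(N/\Delta)$ terminals.

Contract every non-hub node into its home, keeping parallel edges. The edges that come from one contracted node are consecutive in the cyclic order around its home. A non-heavy element is now of one of three kinds:

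- It is adjacent to one terminal. Then it is a pendant or consists of a single hub.
- It is adjacent to exactly two terminals. Call it a *link*.
- It is adjacent to at least three terminals. Call it a *branch*. By (P1), there are $O(N/\Delta)$ branches.

For each link, choose one edge to each of its two terminals. These two edges form an arc. Apply Lemma 4 with the terminals and branches as points, and call a link *inner* if its arc has a gap on both sides. Let $\mathcal P$ consist of the heavy elements, the branches and the links that are not inner. Then $|\mathcal P|=O(N/\Delta)$.

### 4) Proof of (b)

By (3), one of the two elements of a nonempty cell is heavy. By (4), the other is not contained in it. Hence a node that violates (b) is a junction or lies in a cell $Z(A,M)$, where $M$ is an inner link and $A$ is one of its terminals.

Fix an inner link $M$ with terminals $A$ and $B$. Put $z_A=|Z(A,M)|$ if $A$ is heavy and $z_A=0$ if $A$ is a hub. Define $z_B$ in the same way. Suppose $z_A>0$, and let $q_B$ be the number of junctions in $M\setminus A$. Then $|M\setminus A|=z_B+q_B$, and (4) gives
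$$(D-|A|)+z_A<z_B+q_B.\tag{8}$$
The symmetric inequality holds if $z_B>0$. In particular, if one of $z_A,z_B$ is zero, then $z_A+z_B\le q(M)$.

Now suppose that both are positive, so that $A$ and $B$ are heavy. We claim that
$$q_B\le8+2\pi(B).\tag{9}$$
Let $M^-$ and $M^+$ be the links across the two gaps next to $M$. Their chosen edges bound a sector at $B$ that contains every edge from $B$ to $M$.

A junction $u\in M\setminus A$ has home $B$ and has an edge in this sector. The edges of $u$ are consecutive. So either $u$ supplies one of the two bounding edges, or all its edges lie inside the sector. The first case covers at most two nodes.

In the second case, each edge of $u$ ends in the closure of one of the two gaps. A third element containing $u$, besides $B$ and $M$, must then be $A$, $M^-$, $M^+$ or a pendant of $B$. By (P2), each of these choices covers at most two nodes. This proves (9).

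Adding (8) to its symmetric counterpart and using (9) on both sides gives
$$(D-|A|)+(D-|B|)<16+2\pi(A)+2\pi(B).$$
Thus one of the two terminals, say $B$, is fresh. Then $Z(B,M)\subseteq X$, and (8) gives $z_A+z_B\le2z_B+q(M)$.

Distinct cells are disjoint, so the cells of all inner links contain at most $2|X|+\sum_Mq(M)$ nodes. Together with (7), this proves (b). ∎

## Appendix B: Proof of the Decay Between Two Thresholds

We prove Lemma 3. The large integer $R$ is fixed at the end, and no implied constant depends on it.

Put $N=N(\Delta/4)$. Given $R$, choose $j$ large and then $\gamma$ small so that, with $\nu=\gamma N$, both $\nu$ and the bound $E$ of Lemma 2 are at most $2^{-R}N/R$. Set $\Delta_0=2j^2$. Suppose, for a contradiction, that $N(2R\Delta)>(1-\gamma)N$.

### 1) Persistent nodes

Apply Lemma 2 at $\Delta$ and at $R\Delta$, with the same $N$ and $\nu$. This gives stages $D_0\in[\Delta,2\Delta]$ and $D_1\in[R\Delta,2R\Delta]$, and families with $|\mathcal P_i|=O(N/D_i)$.

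We discard the smallest members of $\mathcal P_0$. With $\theta_r=2^{-r}D_0$, summing a geometric series for each element gives
$$\sum_{r=1}^R\frac1{\theta_r}\sum_{M\in\mathcal P_0,\ |M|\le\theta_r}|M|\le2|\mathcal P_0|.$$
So there is $\theta\in[2^{-R}\Delta,\,D_0/2]$ such that the members of $\mathcal P_0$ of size at most $\theta$ have total size $O(\theta N/(R\Delta))$.

Let $U$ be the set of nodes with both of the following properties:

- At stage $D_0$, the node lies in a cell of two members of $\mathcal P_0$, each of size above $\theta$.
- At stage $D_1$, the node lies in a cell of two members of $\mathcal P_1$.

Since $E,\nu\le\theta N/(R\Delta)$, only $O(\theta N/(R\Delta))=O(N/R)$ nodes of stage $D_0$ lie outside $U$. Hence $|U|\ge N/2$ for large $R$. By (P1) and Lemma 2(a), the elements at stage $D_0$ satisfy
$$I:=\sum_M|M\setminus U|=O(\theta N/D_1).\tag{10}$$

The number of elements containing a node never increases. Each node of $U$ therefore lies in exactly two elements at all times between the two stages. Consequently, in every step, $L\cap U$ is the disjoint union of the sets $M\cap U$ over the parents $M$, and no absorbed element meets $U$.

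Call an element *active* if it meets $U$, and let $F(D)$ be the number of active elements at stage $D$. Then $F$ is nonincreasing, and
$$D_0F(D_0)+D_1F(D_1)=O(N).\tag{11}$$

### 2) Weights, records and events

Give each element at stage $D_0$ the *weight* $w(M)=|M|$. Give each new element the total weight of its parents. Then $|M|\le w(M)$ always, and active elements have weight at least $\theta$. At every time,
$$\sum_M\big(w(M)-|M\cap U|\big)\le I.\tag{12}$$

Put $\tau=\theta/400$. Each active element carries a *record* $\rho$, which is initially its size. When a step creates an active element $L$, there are two cases.

- If $L$ has exactly one active parent $A$ and $|L|\le\rho(A)+\tau$, set $\rho(L)=\rho(A)$.
- Otherwise call the step an *event* and set $\rho(L)=\max\{|L|,\theta\}$. The event *involves* the nodes of $L\cap U$.

Every active element then satisfies
$$\theta\le\rho(A)\le w(A),\qquad|A|\le\rho(A)+\tau.\tag{13}$$

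The *time* of a step is the largest external degree up to and including that step. A step is complete at stage $D$ exactly when its time is at most $D$. An event at time $t$ involves at most $t$ nodes and sets a record of at most $t$.

For $u\in U$ with current elements $A$ and $B$, put
$$a=\rho(A),\qquad b=\rho(B),\qquad z=|A\cap B\cap U|.$$
Let $e(u)$ be the number of events involving $u$, and define
$$\Phi(u)=2+2e(u)+\int_{D_0}^{D_1}\Big(\frac1z-\frac4a-\frac4b\Big)\,dD,$$
where the integrand is evaluated at stage $D$. We show that $\Phi$ is bounded on average, but is at least of order $\log R$ at every node.

### 3) Upper bound on the sum

Write $Q=\int_{D_0}^{D_1}F(D)\,dD$. We estimate the three parts of $\Phi$ separately.

*Events.* An event with several active parents decreases $F$. Summation by parts shows that the times of these events sum to at most $D_0F(D_0)+Q$.

An event with one active parent occurs only after the element has grown by more than $\tau$ since its record was set. This growth is at most the weight received from inactive parents in the meantime. By (12), the total weight ever passed from inactive to active elements is at most $I$. There are therefore at most $I/\tau$ such events. Using (10) and (11),
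$$\sum_{u\in U}e(u)\le D_0F(D_0)+Q+D_1I/\tau=Q+O(N).\tag{14}$$

*Borders.* At stage $D$, the sum $\sum_{u\in U}1/z$ counts the pairs of active elements that share a node of $U$.

Each active element of stage $D_1$ arises by contracting a connected subgraph of the incidence graph of stage $D$. These subgraphs are disjoint, avoid $U$, and together contain all active elements of stage $D$. Contract each subgraph to a tree on the active elements that it contains. This produces $F(D)-F(D_1)$ edges.

The two elements of a node of $U$ lie in different trees, because they are still distinct at stage $D_1$. The tree edges and the pairs above therefore form a simple planar graph on $F(D)$ vertices. It has at most $3F(D)$ edges, so $\sum_u1/z\le2F(D)+F(D_1)$. By (11),
$$\sum_{u\in U}\int_{D_0}^{D_1}\frac{dD}{z}\le2Q+O(N).\tag{15}$$

*Records.* By (12) and (13), at each stage
$$\sum_{u\in U}\Big(\frac1a+\frac1b\Big)=\sum_{A\text{ active}}\frac{|A\cap U|}{\rho(A)}\ge F(D)-\frac I\theta.$$
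By (10), the integral of this sum is at least $Q-O(N)$.

Combining this with (14) and (15), the terms in $Q$ cancel:
$$\sum_{u\in U}\Phi(u)\le2Q+2Q-4Q+O(N)=O(N).\tag{16}$$

### 4) Lower bound at one node

Fix $u\in U$. The events involving $u$, taken in the order of their steps, divide $[D_0,D_1]$ into $m=e(u)+1$ *periods*. Some periods may have length zero.

Within a period from $t$ to $t+\ell$, the values $a,b,z$ are constant, and $a,b\le t$. The period contributes
$$\varphi=2+\ell\Big(\frac1z-\frac4a-\frac4b\Big)$$
to $\Phi(u)$. If $\ell=0$, then $\varphi=2$.

Let $\ell>0$. At every stage $D\in[t,t+\ell)$, the set $A\cap B\cap U$ lies in $Z(A,B)$. By (4) and (13),
$$D<|A|+|B|-2z\le a+b+2\tau-2z.$$
Letting $D$ increase to $t+\ell$ gives
$$\ell+2z\le\sigma:=a+b+2\tau-t.\tag{17}$$
Put $y=\ell/\sigma\in(0,1)$. Then $2+\ell/z\ge2/(1-y)$.

Since $(t-a)(t-b)\ge0$, we have $a+b-t\le ab/t$. Together with $a,b\ge400\tau$, this gives
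$$\sigma\Big(\frac1a+\frac1b\Big)\le\frac{a+b}t+\frac1{100}.$$
Using the identity $2/(1-y)-8y=2(1-2y)^2/(1-y)$, we obtain
$$\varphi\ge\frac{2(1-2y)^2}{1-y}+4y\Big(2-\frac{a+b}t\Big)-\frac1{25}.\tag{18}$$
The first two terms are nonnegative, so every period has $\varphi\ge-1/25$.

Call a period *tight* if $\ell>0$, $y>1/3$ and $a+b>15t/8$. If $y\le1/3$, the first term of (18) is at least $1/3$. If $y>1/3$ and $a+b\le15t/8$, the second term is at least $1/6$. Hence every period that is not tight has $\varphi\ge1/6-1/25$.

Two consecutive periods cannot both be tight. A tight period has $\ell>\sigma/3>7t/24$, so it ends at a time $t'>5t/4$. An event changes only one of the two records of $u$. In the next period, therefore,
$$a+b\le t+t'<\tfrac95t'<\tfrac{15}8t'.$$
It follows that any two consecutive periods contribute at least $1/6-2/25>1/12$, and $\Phi(u)\ge(m-2)/24$.

Finally, (17) gives $t+\ell\le3t$ for every period. Thus $m\ge\log_3(D_1/D_0)\ge\log_3(R/2)$, and
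$$\sum_{u\in U}\Phi(u)\ge\frac N{48}\big(\log_3(R/2)-2\big).$$
For a sufficiently large absolute constant $R$, this contradicts (16). ∎
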